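# Exact rates of dual convergence for the Bregman proximal point method in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the non-averaged multipliers of the Bregman proximal point method can converge on all solvable, strictly feasible linear programs. The distance is generated by one $C^2$ kernel $\varphi$, used in every coordinate, with $\varphi''>0$ and $\varphi'(0+)=-\infty$. For each $q>0$ we characterize the kernels for which the error is $O(t_k^{-q})$ on every program and for every stepsize sequence with divergent sum, where $t_k$ is the sum of the first $k$ stepsizes. Two further results concern constant stepsizes. Unless $\varphi'(x)=O(\log(1/x))$ as $x\to0$, the error on one fixed program in three variables is not $o(k^{-2})$, for generic stepsizes and starting points. Linear convergence on every program and for every constant stepsize holds exactly for two classes of kernels. One consists of explicit perturbations of the entropy, and the other has doubly exponential primal convergence.

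## 1. Introduction

Consider the linear program
$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{1}$$
with $A\in\mathbb R^{m\times n}$. A kernel $\varphi$ on $(0,\infty)$ defines the Bregman distance $D_\varphi(x,y)=\sum_j[\varphi(x_j)-\varphi(y_j)-\varphi'(y_j)(x_j-y_j)]$. From a strictly feasible $x^0$, the proximal point method computes
$$x^{k+1}=\arg\min\{c^Tx+\lambda_kD_\varphi(x,x^k):Ax=b\},\tag{2}$$
where $\lambda_k>0$ and $t_k\equiv\sum_{i<k}\lambda_i^{-1}\to\infty$. The multipliers of these subproblems give the dual sequence
$$s^k\equiv\lambda_k\big(\varphi'(x^k)-\varphi'(x^{k+1})\big).\tag{3}$$

The speed of $\{x^k\}$ is well studied. Tseng and Bertsekas [1] obtained a linear rate for the entropy, and Azizian et al. [2] related the primal rates of Bregman methods to the boundary behavior of the kernel. On the dual side, Iusem and Monteiro [3] proved convergence of weighted averages of $\{s^k\}$; see also Auslender, Cominetti and Haddou [4]. Cruz Neto, Ferreira, Iusem and Monteiro [5] proved that $\{s^k\}$ itself converges for a family of kernels in which $-\varphi'$ grows like a power of $1/x$. They gave rates for $\{x^k\}$ and for the averages, but none for $\{s^k\}$. They also observed that their hypotheses make primal convergence sublinear when $\lambda_k$ does not tend to zero.

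Some information on $\{s^k\}$ is available for particular kernels. For the entropy, linear convergence is in essence contained in the expansion of the exponential penalty trajectory by Cominetti and San Martín [6]. Hou, Tang and Toh [7] recently proved linear convergence of the KKT residual for an entropy with upper bounds, on constrained transport problems. The vector $s^k$ is a linear extrapolation of the dual central path, and extrapolation gains an order on smooth paths [8]. The known regularity of logarithmic paths [9, 10] therefore suggests the order $t_k^{-2}$ for $-\log x$. We know of no earlier necessary condition on the kernel for a dual rate.

We ask which dual rates a kernel can guarantee, and whether making $\{x^k\}$ faster also makes $\{s^k\}$ faster. For kernels satisfying assumption H below, and programs that are solvable and strictly feasible, the answers are as follows.

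1. The estimate $\|s^k-s^*\|=O(t_k^{-q})$ holds for all programs, starting points and sequences $\{\lambda_k\}$ if and only if $\varphi''$ satisfies an explicit condition $\mathrm H_q$ (Theorem 4.2).
2. Unless $\varphi'(x)=O(\log(1/x))$, one program in three variables rules out the rate $o(k^{-2})$ for generic constant $\lambda_k$ and generic starting points (Theorem 4.3). This applies to every kernel in the family of [5], used in all coordinates.
3. The dual sequence converges linearly for all programs, starting points and constant $\lambda_k$ if and only if an explicit condition $\mathrm H_\infty$ holds (Theorem 4.4). Such a kernel is either a perturbed entropy or has doubly exponential primal convergence.

Thus the entropy is isolated. For $\varphi'(x)=-[\log(1+1/x)]^{1/\nu}$ and constant $\lambda_k$, primal convergence is linear at $\nu=1$ and superlinear for $\nu>1$. Dual convergence is linear at $\nu=1$, but its worst-case order is $k^{-\nu}$ for every other $\nu>0$.

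Section 2 states the assumptions and collects facts about the central path. Section 3 estimates the perturbed dual path of [5] from above and below. Section 4 transfers these estimates to the proximal sequence, and Section 5 contains some remarks. Three lemmas on functions of one variable are proved in the Appendix.

### 1.1 Notation

Scalar functions and products of vectors act componentwise, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the vector of ones. A subscript $J\subset\{1,\dots,n\}$ selects components of a vector or columns of a matrix, and $A_J^+$ is the pseudoinverse of $A_J$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line and may depend on the kernel, the program and $x^0$. We write $f\asymp f'$ if $f=O(f')$ and $f'=O(f)$. Asymptotic statements refer to $x\to0$, $t\to\infty$ or $k\to\infty$. Linear convergence means an error $O(e^{-\kappa k})$.

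## 2. Preliminaries

By a *problem* we mean a program (1) together with a starting point $x^0$, such that:

**(A1)** the solution set $X^*$ is non-empty;

**(A2)** $Ax^0=b$ and $x^0>0$.

Throughout, the kernel satisfies:

**(H)** $\varphi\in C^2(0,\infty)$, $\varphi''>0$ and $\lim_{x\to0}\varphi'(x)=-\infty$.

We extend $\varphi$ to $0$ by its limit and set it to $+\infty$ on $(-\infty,0)$. Put $g\equiv-\varphi'$ and $\psi\equiv g^{-1}$. Both are decreasing, and $\psi(y)\to0$ as $y\to\infty$. The two conditions to be characterized are the following.

**(H$_q$)**, for $q>0$. One of these alternatives holds:

- (a) $\theta\varphi''(\theta x)/\varphi''(x)=1+O(g(x)^{-q})$ for each $\theta\in(0,1)$;
- (b) $\varphi''(x)=Kx^{-1-p}(1+O(x^{pq}))$ for some $K,p>0$, and $q\le\min\{2,1+1/p\}$.

**(H$_\infty$)** For some $\varepsilon>0$, one of these alternatives holds:

- (a) $\varphi'(x)=\xi\log x+\xi_0+O(x^\varepsilon)$ for some $\xi>0$ and $\xi_0\in\mathbb R$;
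- (b) $g(x/2)-g(x)=O(e^{-\varepsilon g(x)})$.

**Example 2.1.** Direct differentiation gives the following table. Its first five rows are kernels from [5].

| Kernel | Largest $q$ for which $\mathrm H_q$ holds |
|---|---|
| $-\log x$ | $2$ |
| $x^{-\alpha}$, $\alpha>0$ | $(\alpha+2)/(\alpha+1)$ |
| $x-x^\nu$, $0<\nu<1$ | $2$ |
| $x^\alpha-x^\nu$, $0<\nu<1<\alpha$ | $\min\{2,(\alpha-\nu)/(1-\nu)\}$ |
| $(x-1)\log x$ | $1$ |
| $g(x)=[\log(1+1/x)]^{1/\nu}$, $0<\nu\ne1$ | $\nu$ |

Condition $\mathrm H_\infty$(a) holds for $x\log x$, for $(x^2+x)\log x$, and for the last row with $\nu=1$. Condition $\mathrm H_\infty$(b) holds for $g(x)=\log\log(e+1/x)$.

Let $B$ be the set of indices $j$ with $x_j>0$ for some $x\in X^*$, and let $N$ be its complement. Put
$$V\equiv\operatorname{Im}A^T,\qquad W\equiv\{d\in V:d_B=0\}.$$
The dual optimal set is $S^*=\{s\in c+V:s_B=0,\ s_N\ge0\}$. By strict complementarity we may fix $\bar x\in X^*$ and $\hat s\in S^*$ with $\bar x_B>0$ and $\hat s_N>0$. Since $W$ is the intersection of two subspaces,
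$$\operatorname{dist}(z,W)\le C\big(\operatorname{dist}(z,V)+\|z_B\|\big)\quad\text{for all }z\in\mathbb R^n.\tag{4}$$

For $t\ge0$, the central path $x(t)\equiv\arg\min\{tc^Tx+D_\varphi(x,x^0):Ax=b\}$ is well defined and positive [11, Proposition 2]. With $u(t)\equiv g(x(t))$, it is characterized by
$$Ax(t)=b,\qquad x(t)>0,\qquad u(t)-u(0)-tc\in V.\tag{5}$$
It is $C^1$ by the implicit function theorem. Since $x(t)-\bar x\in V^\perp$ and $\bar x_N=0$,
$$d^Tx(t)=0\quad\text{for all }d\in W.\tag{6}$$
In the parameter $\mu=1/t$ of [5], the dual central path is $(u(t)-u(0))/t$, and the perturbed dual path $s^E$ is $\dot u(t)$.

For $h>0$, let $\Pi_h$ be the projection onto $V$ that is orthogonal for the inner product $z^T(hz')$. A theorem of Dikin, Stewart and Todd (see [12]) states that $\sup_{h>0}\|\Pi_h\|<\infty$. Put $h(t)\equiv1/\varphi''(x(t))$. Differentiating (5) gives $\dot u\in c+V$ and $h\dot u=-\dot x\in V^\perp$. Hence
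$$\dot u(t)=s-\Pi_{h(t)}s\quad\text{for every }s\in c+V.\tag{7}$$
In particular, $\dot u$ is bounded. The next lemma uses a basis of maximal weight, a device familiar from layered least squares [13].

**Lemma 2.2.** *There is a finite set $\mathcal D\subset V\setminus\{0\}$ such that, for all $h>0$ and $s\in\mathbb R^n$,*
$$\|\Pi_hs\|\le C\max_{d\in\mathcal D}\frac{|d^T(hs)|}{\max\{h_j:d_j\ne0\}}.$$

*Proof.* We may assume $V\neq\{0\}$. Call $I$ a basis if $d\mapsto d_I$ is a bijection from $V$ onto $\mathbb R^I$. For $i\in I$, let $d^{I,i}\in V$ be the preimage of the $i$-th unit vector. Let $\mathcal D$ consist of all these vectors.

Given $h$, choose a basis $I$ maximizing $\sum_{i\in I}h_i$. If $j\notin I$ and $d^{I,i}_j\ne0$, then exchanging $i$ for $j$ gives a basis, so $h_j\le h_i$. Thus $h_i$ is the largest weight on the support of $d^{I,i}$. Define $z_i=(d^{I,i})^T(hs)/h_i$ for $i\in I$, and $z_j=0$ otherwise. Then $h(z-s)$ is orthogonal to each $d^{I,i}$, hence to $V$. So $\Pi_hs=\Pi_hz$, and $\|\Pi_hs\|\le C\|z\|$. ∎

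The next two lemmas are variants of results in [11] and in [3, 4], respectively. We prove them in the form needed here.

**Lemma 2.3.** *We have $x_N(t)\to0$, and $x_B(t)$ stays in a compact subset of $(0,\infty)^B$. Moreover, $\|u_B(t')-u_B(t)\|\le C\|x_N(t')-x_N(t)\|$ for all $t,t'\ge0$.*

*Proof.* For every strictly feasible $z$ we have $c^Tx(t)\le c^Tz+D_\varphi(z,x^0)/t$. Therefore $\hat s_N^Tx_N(t)=c^T(x(t)-\bar x)\to0$.

The vector $z(t)=\bar x_B-A_B^+A_Nx_N(t)$ tends to $\bar x_B>0$ and satisfies $A_Bz(t)=A_Bx_B(t)$. By (5) and $\hat s_B=0$, we have $u_B(t)-u_B(0)\in\operatorname{Im}A_B^T$. Hence
$$\sum_{j\in B}\big(g(x_j(t))-g(x^0_j)\big)\big(x_j(t)-z_j(t)\big)=0.$$
For large $t$ each term is bounded above, and it tends to $-\infty$ if $x_j(t)$ tends to $0$ or $\infty$. This proves the compactness claim.

Let $\Delta$ denote the increment from $t$ to $t'$. Since $g$ is decreasing and locally Lipschitz,
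$$\kappa\|\Delta u_B\|^2\le-\Delta u_B^T\Delta x_B=\Delta u_B^TA_B^+A_N\Delta x_N,$$
and the last claim follows. ∎

**Lemma 2.4.** *If $g(x/2)/g(x)$ is bounded near $0$, then every cluster point of $u(t)/t$ lies in $S^*$ and is positive on $N$. If $g(x/2)/g(x)\to1$, then $u(t)/t$ converges.*

*Proof.* The curve $u(t)/t$ is bounded as $t\to\infty$. By (5) and Lemma 2.3, its cluster points lie in $S^*$. Let $\bar s$ be one of them, and take limits along a corresponding sequence.

Suppose that $Z=\{j\in N:\bar s_j=0\}$ is non-empty. The vector $d=\hat s-\bar s\in W$ is positive on $Z$. For $j\in Z$ and $l\in N\setminus Z$ we have $u_l/u_j\to\infty$, so the first hypothesis gives $x_l/x_j\to0$. Thus $d^Tx>0$ eventually, contrary to (6).

Now assume the second hypothesis, and let $\bar s'\ne\bar s$ be another cluster point. Put $d=\bar s'-\bar s\in W$. Let $\sigma>0$ be the smallest component of $\bar s$ or $\bar s'$ on the support of $d$. By symmetry, assume it is a component of $\bar s$. Then $d$ is positive on $Z=\{j:d_j\ne0,\ \bar s_j=\sigma\}$. For $j\in Z$ and any $l\notin Z$ in the support of $d$, we have $\lim u_l/u_j>1$, and so $x_l/x_j\to0$. This again contradicts (6). ∎

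## 3. Limiting behavior of the perturbed dual path

### 3.1 Upper estimates

**Theorem 3.1.** *If $\mathrm H_q$ holds, then on every problem there is $s^*\in S^*$ with $\dot u(t)-s^*=O(t^{-q})$.*

*Proof.* By (7) and Lemma 2.2, it suffices to find $s^*\in S^*$ such that, for each fixed $d\in V\setminus\{0\}$,
$$d^T(hs^*)=O(t^{-q})\max\{h_j:d_j\ne0\}.\tag{8}$$
If $d_B\ne0$, the maximum is bounded away from zero by Lemma 2.3. As $s^*_B=0$, (8) then follows from $h_N=O(t^{-q})$. So we must prove this bound on $h_N$, and prove (8) for $d\in W$.

*Alternative (a).* We use Lemma A1(ii), with $r=\min\{q,1/2\}$. Its first inequality gives $g(x/2)/g(x)\to1$. By Lemma 2.4, $u(t)/t\to s^*$ with $s^*_N>0$. The first and third inequalities then give $h_N=O(\exp(-\kappa t^r))=O(t^{-q})$.

Let $d\in W\setminus\{0\}$, and let $i=i(t)$ maximize $x_i(t)$ on the support of $d$. The second inequality of Lemma A1(ii), followed by (6), gives
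$$\frac{d^T(hs^*)}{h_i}=\sum_jd_j\frac{x_j}{x_i}s_j^*+O(t^{-q})=\sum_jd_j\frac{x_j}{x_i}(s^*_j-s^*_i)+O(t^{-q}).$$
Consider a non-zero term of the last sum, for large $t$. Since $u_j\ge u_i$, we must have $s_j^*>s_i^*$. Then $u_j^r-u_i^r\ge\kappa t^r$, and so $x_j/x_i\le\exp(-\kappa t^r)$. This proves (8).

*Alternative (b).* Integrating, and using $q\le2$, we get
$$g(x)=(K/p)\,x^{-p}\big(1+O(x^{pq/2})\big).$$
By Lemma 2.4, $u_j\asymp t$ for $j\in N$. Hence $h_j\asymp t^{-1-1/p}=O(t^{-q})$ on $N$.

Define $v=v(t)$ by $v_B=0$ and $v_N=Kx_N^{-p}/(pt)$. Then $v=u/t+O(t^{-q/2})$, and $v_j\asymp1$ on $N$. Let $s^*$ be any cluster point of $u/t$. By (6), and then by passing to the limit along a sequence,
$$\sum_{j\in N}d_jv_j^{-1/p}=0=\sum_{j\in N}d_j(s_j^*)^{-1/p}\quad\text{for all }d\in W.\tag{9}$$
By (4) and (5), $v-s^*$ lies within $O(t^{-q/2})$ of $W$. Hence (9) gives
$$\kappa\|v-s^*\|^2\le\sum_{j\in N}(v_j-s_j^*)\big((s_j^*)^{-1/p}-v_j^{-1/p}\big)=O(t^{-q/2})\,\|v-s^*\|.$$
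Thus $\|v-s^*\|^2=O(t^{-q})$.

For $j\in N$, we have $h_j=K't^{-1-1/p}v_j^{-1-1/p}(1+O(t^{-q}))$ with a constant $K'>0$ independent of $j$. Taylor's formula gives
$$v_j^{-1-1/p}s_j^*=(1+p)v_j^{-1/p}-p(s_j^*)^{-1/p}+O\big((v_j-s_j^*)^2\big).$$
Multiply by $d_j$, with $d\in W$, and sum over $N$. The first two terms on the right disappear by (9). Hence $d^T(hs^*)=O(t^{-1-1/p-q})$, which is (8). ∎

Condition $\mathrm H_\infty$ gives no pointwise control of $\varphi''$, so under it we estimate increments of $u$.

**Theorem 3.2.** *If $\mathrm H_\infty$ holds, then on every problem there is $s^*\in S^*$, with $s_N^*>0$, such that for all large $t$ and all $t'\ge t$,*
$$\|u(t')-u(t)-(t'-t)s^*\|\le Ce^{-\kappa t}.$$

*Proof.* In both alternatives $g(x/2)-g(x)$ is bounded near $0$. Hence $g(x/2)/g(x)\to1$ and $g(x)=O(\log(1/x))$. By Lemma 2.4, $u(t)/t\to s^*$ with $s_N^*>0$, and therefore $x_N(t)=O(e^{-\kappa t})$. All estimates below are uniform in $t'\ge t$.

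Let $z=u(t')-u(t)-(t'-t)s^*\in V$. Lemma 2.3 gives $z_B=O(e^{-\kappa t})$. By (4), $z=z'+O(e^{-\kappa t})$ for some $z'\in W$. We must bound $z'$, and may assume $z'\ne0$.

A subspace has finitely many unit vectors of minimal support. Each of its elements is a non-negative combination of those that agree with it in sign on their supports [14]. Take the term with the largest coefficient in such a decomposition of $z'$. This yields $d$, in a fixed finite subset of $W\setminus\{0\}$, such that
$$\operatorname{sign}(d_j)\,z_j'\ge\delta\|z'\|\quad\text{whenever }d_j\ne0,\tag{10}$$
where $\delta>0$ depends only on $W$. By (6), both sets $J_\pm=\{j:\pm d_j>0\}\subset N$ are non-empty. Define
$$m_\pm(w)=-\xi\log\sum_{j\in J_\pm}|d_j|e^{-w_j/\xi}\ \text{ in case (a)},\qquad m_\pm(w)=\min_{j\in J_\pm}w_j\ \text{ in case (b)}.$$
These functions are non-decreasing in each coordinate, and $m_\pm(w+\alpha\mathbf 1)=m_\pm(w)+\alpha$. We claim that
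$$m_+(u(t))-m_-(u(t))=O(e^{-\kappa t}).\tag{11}$$
In case (a), this follows from (6) and $e^{-u_j/\xi}=e^{\xi_0/\xi}x_j(1+O(x_j^\varepsilon))$. In case (b), (6) gives $\max_{J_+}x_j\asymp\max_{J_-}x_j$, and we apply $\mathrm H_\infty$(b) a bounded number of times.

Dividing (11) by $t$ shows that $s^*$ has the same minimum $\sigma$ on $J_+$ and on $J_-$. In both $u(t)$ and $u(t)+(t'-t)s^*$, the coordinates in $J_\pm$ with $s_j^*>\sigma$ exceed the minimum over $J_\pm$ by at least $\kappa t$. Deleting them changes $m_\pm$ by $O(e^{-\kappa t})$. Hence
$$m_\pm\big(u(t)+(t'-t)s^*\big)=m_\pm(u(t))+(t'-t)\sigma+O(e^{-\kappa t}).$$
Adding $z$ to the argument and using (10) and (11), we obtain
$$m_+(u(t'))-m_-(u(t'))\ge2\delta\|z'\|-Ce^{-\kappa t}.$$
The left side is $O(e^{-\kappa t})$ by (11) at $t'$, so $z'=O(e^{-\kappa t})$. ∎

### 3.2 Lower estimates

The converse results use only three families of programs:
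$$\min\{x_1:x_2=\theta x_1,\ x\ge0\},\quad0<\theta<1,\tag{T1}$$
$$\min\{c^Tx:2x_1=x_2+x_3,\ x\ge0\},\quad c=\mathbf 1\text{ or }c=(0,1,2),\tag{T2}$$
$$\min\{x_2:x_1+x_2=1,\ x\ge0\}.\tag{T3}$$
In T1 and T2 we have $X^*=\{0\}$, so every $u_j(t)$ tends to $+\infty$ and takes all large values. In T2, $u_1$ lies between $u_2$ and $u_3$, and
$$2\psi(u_1)=\psi(u_2)+\psi(u_3).\tag{12}$$

Consider T2 with $c=\mathbf 1$ and $x_2^0\ne x_3^0$. By symmetry assume $x_2^0>x_3^0$, and put
$$\beta\equiv\tfrac12|g(x_3^0)-g(x_2^0)|,\qquad\omega(t)\equiv\tfrac12(u_2+u_3)-u_1.$$
By (5), $u_3-u_2=2\beta$ and $u_1+u_2+u_3=3t+\text{const}$. Thus $|\omega|<\beta$, and
$$u_2=u_1-\beta+\omega,\qquad u_3=u_1+\beta+\omega,\qquad u(t)=t\mathbf 1+\tfrac13\omega(t)(-2,1,1)+\text{const}.\tag{13}$$

**Proposition 3.3.** *In this setting, suppose that $\limsup_{t\to\infty}t|\omega(t)-\omega_\infty|<\beta^2/2$ for some number $\omega_\infty$. Then $g(x)=O(\log(1/x))$.*

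*Proof.* Suppose first that $\omega_\infty\le0$. Since $u_1=t+O(1)$, there is $M\in[0,\beta^2/2)$ with $\omega\le M/u_1$ for large $t$. By (12) and (13),
$$2\psi(y)\ge\psi(y-\beta+M/y)+\psi(y+\beta+M/y)$$
for all large $y$. This contradicts Lemma A2(ii).

So $\omega_\infty>0$. For $0<\omega_0<\omega_\infty$ and large $y$, we get $2\psi(y)\le\psi(y-\beta+\omega_0)+\psi(y+\beta+\omega_0)$. Lemma A2(i) gives $\psi(y)=O(e^{-\kappa y})$, which is the claim. ∎

**Theorem 3.4.** *Suppose that on each of the problems T1–T3, $\dot u(t)$ converges to a limit $s^*$ with error $O(t^{-q})$. Then $\mathrm H_q$ holds.*

*Proof.* *Step 1: regular variation.* On T1, (5) gives $\dot u_1+\theta\dot u_2=1$. Therefore
$$\dot u_1=\frac1{1+\theta R_\theta(x_1)},\qquad R_\theta(x)\equiv\frac{\theta\varphi''(\theta x)}{\varphi''(x)}.$$
So $R(\theta)=\lim_{x\to0}R_\theta(x)$ exists in $[0,\infty]$. By L'Hospital's rule it equals $\lim g(\theta x)/g(x)$. Hence $R\ge1$, and $R$ is non-increasing and multiplicative. It follows that either $R\equiv\infty$, or $R(\theta)=\theta^{-p}$ for some $p\ge0$.

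In the second case $s_1^*>0$, so $g(x_1(t))\asymp t$. The hypothesis then gives
$$\theta^{1+p}\varphi''(\theta x)/\varphi''(x)=1+O(g(x)^{-q})\quad\text{for each }\theta\in(0,1).\tag{14}$$

*Step 2: $R\equiv\infty$ is impossible.* In this step we may decrease $q$, so assume $q<1$. On T2 with $c=(0,1,2)$ we have $u_j=s_j^*t+O(t^{1-q})$. By (5), $s_1^*+2s_2^*=2$ and $s_3^*=s_2^*+1$. Also $0\le s_2^*\le s_1^*\le s_3^*$, so $s_1^*>0$.

Put $\ell_j=s_j^*/s_1^*$, so that $\ell_2\le1\le\ell_3$ and $\ell_2<\ell_3$. Put $F(y)=\psi(e^y)$ and $y=\log u_1$. Then $u_j/u_1=\ell_j+O(e^{-qy})$.

If $\ell_2\ell_3\le1$, choose $\beta'>0$ with $\ell_2\le e^{-\beta'}$ and $\ell_3\le e^{\beta'}$, and let $M=\beta'^2/4$. For large $y$ we have $\log u_2\le y-\beta'+M/y$ and $\log u_3\le y+\beta'+M/y$. Then (12) contradicts Lemma A2(ii).

So $\ell_2\ell_3>1$. Choose $a_1,a_2$ with $\log(1/\ell_2)<a_1<a_2<\log\ell_3$. By (12), $2F(y)\le F(y-a_1)+F(y+a_2)$ for large $y$. By Lemma A2(i), $F$ decays exponentially, so $g(x)$ is bounded by a power of $1/x$. This excludes $g(x/2)/g(x)\to\infty$.

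*Step 3: the bounds on $q$.* We now have (14). If $p=0$, it is $\mathrm H_q$(a). If $p>0$, Lemma A1(i) gives the expansion in $\mathrm H_q$(b), and $g(x)\asymp x^{-p}$.

On T3, $u_1$ is bounded, so $s_1^*=0$ and $u_2=t+O(1)$. By (7), $|\dot u_1|=h_2/(h_1+h_2)\asymp t^{-1-1/p}$. Hence $q\le1+1/p$.

Finally, suppose that $q>2$, and consider the setting of Proposition 3.3. As $\omega$ is bounded, the limit of $\dot\omega$ is zero, so $\dot\omega=O(t^{-q})$. Then $\omega$ converges with error $o(1/t)$, and $g(x)=O(\log(1/x))$. This contradicts $g(x)\asymp x^{-p}$. ∎

## 4. The proximal sequence

The link between the sequence and the path is known [3, 5, 11].

**Proposition 4.1.** *For all $k$, we have $x^k=x(t_k)$ and*
$$s^k=\frac{u(t_{k+1})-u(t_k)}{t_{k+1}-t_k}.$$
*If $\{s^k\}$ converges for one constant sequence $\{\lambda_k\}$, then $u(t)/t$ converges to the same limit. This limit is then the only possible limit of $\{s^k\}$ for any other $\{\lambda_k\}$.*

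*Proof.* Summing the optimality conditions of (2) gives (5) at $t_k$, and the formula for $s^k$ is (3). The vector $(u(t_k)-u(0))/t_k$ is the average of $s^0,\dots,s^{k-1}$ with weights $\lambda_i^{-1}$, so it inherits any limit of $\{s^k\}$. Since $\dot u$ is bounded, convergence of $u(t)/t$ along an arithmetic progression implies its convergence as $t\to\infty$. ∎

**Theorem 4.2.** *For $q>0$, the following statements are equivalent:*

*(i) for every problem and every $\{\lambda_k\}$ with $t_k\to\infty$, the sequence $\{s^k\}$ has a limit $s^*$, and $\|s^k-s^*\|=O(t_k^{-q})$;*

*(ii) $\mathrm H_q$ holds.*

*In this case $s^*\in S^*$. If $\varphi'$ is definable in the real exponential field, as it is for all kernels in Example 2.1, then the equivalence remains true when (i) is restricted to any one constant sequence $\{\lambda_k\}$.*

*Proof.* The vector $s^k$ is the mean of $\dot u$ over $[t_k,t_{k+1}]$. So (ii) implies (i), with $s^*\in S^*$, by Theorem 3.1.

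Assume (i), and fix a problem. By Proposition 4.1, $s^*$ does not depend on $\{\lambda_k\}$. Suppose that $\dot u-s^*$ is not $O(t^{-q})$. Choose $\tau_i>0$ with $\tau_{i+1}>\tau_i+1$ and $\tau_i^q\|\dot u(\tau_i)-s^*\|>i$. By continuity, the same inequality holds for the mean of $\dot u$ over $[\tau_i,\tau_i+\delta_i]$, for some $\delta_i\in(0,1)$. Taking $\{t_k\}=\{0,\tau_1,\tau_1+\delta_1,\tau_2,\dots\}$ contradicts (i). Hence Theorem 3.4 applies and gives (ii).

The real exponential field is o-minimal [15], so functions definable in it on a half-line are eventually monotone [16, Chapter 3]. If $\varphi'$ is definable, then so are $u$, by (5), and $\dot u$. Each $\dot u_j$ is then bounded and eventually monotone, with a limit $s_j^*$. It follows that $|\dot u_j(t)-s_j^*|\le|s_j^k-s_j^*|$ for large $k$ and $t\ge t_{k+1}$. The estimate in (i) for one constant sequence therefore gives $\dot u-s^*=O(t^{-q})$, and Theorem 3.4 applies again. ∎

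The remaining results concern constant parameters and need no definability. On T2 with $c=\mathbf 1$, (13) shows that $\mathbf 1$ is the only possible limit of $\{s^k\}$.

**Theorem 4.3.** *Suppose that $g(x)$ is not $O(\log(1/x))$. Consider T2 with $c=\mathbf 1$ and $x_2^0\ne x_3^0$, and let $\lambda_k\equiv\lambda$. For every $\lambda>0$ outside a meagre set,*
$$\limsup_{k\to\infty}\ t_k^2\,\|s^k-\mathbf 1\|\ \ge\ \frac{\beta^2}{\sqrt6}.$$
*No larger constant is valid for all such kernels.*

*Proof.* Put $\tau=1/\lambda$. By (13),
$$\|s^k-\mathbf 1\|=\frac{\sqrt6}{3\tau}\,|\omega((k+1)\tau)-\omega(k\tau)|.$$
If the inequality fails, then $\tau$ belongs to one of the countably many closed sets
$$\{\tau>0:|\omega((k+1)\tau)-\omega(k\tau)|\le\tau M(k\tau)^{-2}\text{ for all }k\ge k_0\},$$
where $M\in(0,\beta^2/2)$ is rational and $k_0\geq1$ is an integer. If one of these sets contained an interval, Lemma A3 would give a limit $\omega_\infty$ with $\limsup t|\omega(t)-\omega_\infty|\le M$. Proposition 3.3 excludes this, so all the sets are nowhere dense.

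For the last claim, take $\varphi''(x)=x^{-1-p}$ with $p>0$. Write $x_2=(1+\zeta)x_1$ and $x_3=(1-\zeta)x_1$. From $u_3-u_2=2\beta$ and $u_1\sim t$, we get $\zeta\sim\beta/(pt)$. By (7),
$$\frac{\dot\omega}3=-\frac{h_2+h_3-2h_1}{4h_1+h_2+h_3}\sim-\frac{p(1+p)\zeta^2}6.$$
Hence $t_k^2\|s^k-\mathbf 1\|\to(1+1/p)\beta^2/\sqrt6$ for every $\lambda$, and $p$ can be arbitrarily large. ∎

Hypothesis H2 of [5], with exponent $\gamma\in(0,1)$, implies $g(x)\asymp x^{-\gamma/(1-\gamma)}$; see [5, (A8)]. So Theorem 4.3 applies to every kernel satisfying H and that hypothesis.

**Theorem 4.4.** *The following statements are equivalent:*

*(i) for every problem and every constant sequence $\{\lambda_k\}$, the sequence $\{s^k\}$ converges linearly;*

*(ii) $\mathrm H_\infty$ holds.*

*In this case, on every problem there is $s^*\in S^*$ such that $\|s^k-s^*\|=O(\lambda_ke^{-\kappa t_k})$ for every $\{\lambda_k\}$ with $t_k\to\infty$.*

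*Proof.* Theorem 3.2 and Proposition 4.1 show that (ii) implies the last claim, and hence (i).

Assume (i). Theorem 4.3 gives $g(x)=O(\log(1/x))$. On T1, let $s^*=\lim u(t)/t$ and $w(t)=u(t)-ts^*$. The closed sets
$$\{\tau\in[1,2]:\|w((k+1)\tau)-w(k\tau)\|\le\tau e^{-k\tau/i}\text{ for all }k\ge i\},\qquad i=1,2,\dots,$$
cover $[1,2]$. By Baire's theorem, one of them contains an interval. Lemma A3 then gives $u(t)=ts^*+w_\infty+O(e^{-\kappa t})$.

Since $u_1\to\infty$, we have $s_1^*>0$. Eliminating $t$ gives
$$g(\theta x)=Rg(x)+\text{const}+O(e^{-\kappa g(x)}),\qquad R=s_2^*/s_1^*\ge1.$$
If $R>1$, then $g(\theta^ix)$ grows geometrically in $i$, contrary to $g(x)=O(\log(1/x))$. So $R=1$ for every $\theta$. In terms of $G(y)=g(e^{-y})$, for each $a>0$ there are $\Gamma(a)\ge0$ and $\kappa_a>0$ such that
$$G(y+a)-G(y)=\Gamma(a)+O(e^{-\kappa_aG(y)})\quad\text{as }y\to\infty.$$
The function $\Gamma$ is additive and non-negative, so $\Gamma(a)=\xi a$ with $\xi\ge0$.

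If $\xi=0$, the choice $a=\log2$ gives $\mathrm H_\infty$(b). If $\xi>0$, then $G(y)\sim\xi y$. Summing the relation with $a=1$ gives $G(y)=\xi y+P(y)+O(e^{-\varepsilon y})$, with $P$ of period $1$ and some $\varepsilon>0$. The relation for general $a$ forces $P$ to be constant. This is $\mathrm H_\infty$(a). ∎

**Corollary 4.5.** *Suppose that statement (i) of Theorem 4.4 holds. Then either $\varphi'(x)=\xi\log x+\xi_0+O(x^\varepsilon)$ with $\xi,\varepsilon>0$, or, for every problem and every constant $\{\lambda_k\}$, the primal sequence converges with error $O(\exp(-e^{\kappa k}))$.*

*Proof.* Under $\mathrm H_\infty$(b), the difference $e^{\varepsilon g(x/2)}-e^{\varepsilon g(x)}$ is bounded near $0$. Hence $e^{\varepsilon g(x)}=O(\log(1/x))$. For $j\in N$ and large $k$, Theorem 3.2 gives $u_j(t_k)\ge\kappa k$, and so $x_j^k\le\exp(-e^{\kappa k})$. By Lemma 2.3, $x_B^k$ converges with error $O(\|x_N^k\|)$. ∎

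## 5. Final remarks

Let $g(x)=[\log(1+1/x)]^{1/\nu}$ with $\nu>0$, let $\lambda_k$ be constant, and consider a problem with $N\ne\emptyset$. By Lemmas 2.3 and 2.4, $x^k$ converges to some $x^*$, and
$$\log\|x^k-x^*\|\sim-(\sigma t_k)^\nu,\qquad\sigma=\min_{j\in N}s_j^*>0.$$
The primal rate thus improves steadily with $\nu$. By Theorems 4.2 and 4.4, the dual sequence converges linearly for $\nu=1$. For $\nu\ne1$, its error is $O(k^{-q})$ on all problems exactly when $q\le\nu$. So making the primal sequence superlinear can destroy linear convergence of the multipliers.

After normalization by a constant, these kernels satisfy hypotheses H1 and H2′ of [5]. For $\nu<1$ the primal convergence is not linear. Hence the conjecture in [5, Section 5], that those two hypotheses give a linear primal rate, is false as stated.

Our results are worst-case statements, and individual problems may behave better. They concern linear objectives, exact subproblem solutions and a single kernel for all coordinates. For kernels that are not definable, the necessity proof in Theorem 4.2 uses unbounded sequences $\{\lambda_k\}$. We have not characterized the order $k^{-q}$ for such kernels when only constant parameters are allowed.

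## Appendix A

The three lemmas below adapt classical arguments. Lemma A1 belongs to the theory of slow variation with remainder [17, Section 3.12]. The comparison functions in Lemma A2 are those of Lamperti's criteria for random walks [18]. The sampling argument in Lemma A3 goes back to Croft and Kingman [19].

**Lemma A1.** *Suppose that (14) holds for some $p\ge0$ and $q>0$.*

*(i) If $p>0$, then $\varphi''(x)=Kx^{-1-p}(1+O(x^{pq}))$ for some $K>0$.*

*(ii) If $p=0$ and $r=\min\{q,1/2\}$, then for all sufficiently small $x$ and all $x'\in(0,x]$,*
$$\frac{x'}x\le\exp\big(-\kappa[g(x')^r-g(x)^r]\big),\qquad\Big|\frac{\varphi''(x)}{\varphi''(x')}-\frac{x'}x\Big|\le Cg(x)^{-q},\qquad\frac1{\varphi''(x)}\le Cx^{1/2}.$$

*Proof.* Put $x=e^{-y}$, $G(y)=g(x)$ and $L(y)=\log(x^{1+p}\varphi''(x))$. Then $G'(y)=e^{py+L(y)}$. By (14), the closed sets
$$\{a\ge0:|L(y+a)-L(y)|\le iG(y)^{-q}\text{ for all }y\ge i\},$$
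taken over integers $i$ with $G(i)>0$, cover $[0,\infty)$. By Baire's theorem, one of them contains an interval $[a_0,a_0+\delta]$ with $\delta>0$. For $a\in[0,\delta]$, write
$$L(y+a)-L(y)=[L(y+a+a_0)-L(y)]-[L(y+a+a_0)-L(y+a)].$$
As $G$ is increasing, this is at most $2iG(y)^{-q}$ in absolute value. Chaining such steps gives
$$|L(y+a)-L(y)|\le C_0(1+a)G(y)^{-q}\quad\text{for }a\ge0,\ y\ge y_0.\tag{15}$$
Enlarge $y_0$ so that $G(y_0)\ge1$ and $C_0G(y_0)^{-q}\le1/2$. If $p>0$, require also $C_0G(y_0)^{-q}\le p/2$.

(i) By (15), $G'(y)\ge\kappa e^{py/2}$, so $G$ grows at least exponentially. Summing (15) over unit steps shows that $L$ converges to a limit $\log K$. Then $G(y)\asymp e^{py}$, and summing again gives $L(y)-\log K=O(e^{-pqy})$.

(ii) By (15), $G'=e^L$ varies by a bounded factor on unit intervals. So, for $y\ge y_0+1$ and $a\in[0,1]$,
$$G'(y+a)-G'(y)\le CG'(y)G(y)^{-q}\le C\int_{y-1}^yG'G^{-r}.$$
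Summation gives $G'(y)\le CG(y)^{1-r}$. Thus $G^r$ is Lipschitz on $[y_0,\infty)$, which is the first inequality.

For $x'=e^{-a}x$ we have $\varphi''(x)/\varphi''(x')=e^{-a}e^{L(y)-L(y+a)}$. By (15), this differs from $e^{-a}$ by at most
$$e^{-a}\,C_0(1+a)\,G(y)^{-q}\,e^{(1+a)/2}\le CG(y)^{-q},$$
which is the second inequality. Taking $y=y_0$ in the same identity gives $1/\varphi''(x')\le Ce^{-a/2}$, which is the third. ∎

**Lemma A2.** *Let $F$ be positive, continuous and decreasing on a half-line, with $F(y)\to0$ as $y\to\infty$.*

*(i) If $0<a_1<a_2$ and $2F(y)\le F(y-a_1)+F(y+a_2)$ for all large $y$, then $F(y)=O(e^{-\kappa y})$.*

*(ii) If $\beta>0$ and $0\le M<\beta^2/2$, then the inequality $2F(y)\ge F(y-\beta+M/y)+F(y+\beta+M/y)$ cannot hold for all large $y$.*

*Proof.* (i) Let the inequality hold for $y\ge T$. Choose $\kappa>0$ with $e^{\kappa a_1}+e^{-\kappa a_2}<2$. Choose $C$ so that $\Phi(y)=F(y)-Ce^{-\kappa y}$ is non-positive on $[T-a_1,T]$. For $y\ge T$ we have $2\Phi(y)<\Phi(y-a_1)+\Phi(y+a_2)$. So $\Phi$ cannot attain a positive maximum over $[T-a_1,\infty)$. Since $\Phi\to0$, it follows that $\Phi\le0$.

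(ii) Put $y_\pm=y\pm\beta+M/y$. Then $y_+y_-=y^2+2M-\beta^2+M^2/y^2<y^2$ for large $y$. Suppose that this and the stated inequality hold for all $y\ge T$, where $T>\beta+1$. For $\delta>0$, the function $\Phi(y)=F(y)+\delta\log y$ tends to infinity and satisfies $2\Phi(y)>\Phi(y_-)+\Phi(y_+)$ for $y\ge T$. Its minimum over $[T-\beta,\infty)$ is therefore attained in $[T-\beta,T)$, and so $\Phi\ge F(T)$. Letting $\delta\to0$ gives $F(y)\ge F(T)>0$ for all $y\ge T$, a contradiction. ∎

**Lemma A3.** *Let $w$ be a continuous scalar or vector function on $[0,\infty)$. Let $\eta>0$ be non-increasing and integrable at infinity, and let $0<\tau_0<\tau_1$. Suppose that*
$$\|w((k+1)\tau)-w(k\tau)\|\le\tau\eta(k\tau)\quad\text{for all }\tau\in[\tau_0,\tau_1]\text{ and }k\ge k_0.$$
*Then $w(t)$ has a limit $w_\infty$, and $\|w(t)-w_\infty\|\le\int_{t-\tau_1}^\infty\eta$ for all large $t$.*

*Proof.* For each $\tau\in[\tau_0,\tau_1]$, the sequence $w(k\tau)$ converges to some $\ell(\tau)$, with error at most $\int_{(k-1)\tau}^\infty\eta$. The convergence is uniform in $\tau$, so $\ell$ is continuous. If $\tau/\tau'$ is rational, the two sequences have a common subsequence, so $\ell(\tau)=\ell(\tau')$. Hence $\ell$ is constant. Every large $t$ equals $k\tau$ for some $k\ge k_0$ and $\tau\in[\tau_0,\tau_1]$, and the estimate follows. ∎
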